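# Universal Estimation of Conditional Entropies and Their Linear Combinations: An Exact Criterion for Finite-Alphabet Ergodic Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $\mathbf Z$ be a stationary ergodic process with finitely many finite-alphabet components. We consider all finite linear combinations of conditional entropies $H(Z_A|Z_S)$, where $A$ is a finite set of coordinates and $S$ is an arbitrary one. We determine exactly which of them can be consistently estimated from one sample path when the law is unknown. The criterion is combinatorial. For a single term, it says that $S\cup A$ is finite or contains infinitely many time translates of each of its finite subsets. When the criterion holds, we construct an estimator that converges almost surely and in $L_1$ for every stationary ergodic source. When it fails, no estimator is consistent in probability even on the class of stationary codings of i.i.d. processes. The directed information rate meets the criterion. Transfer entropy with one infinite and one finite history does not, and for binary processes no estimator of it has a smaller worst-case asymptotic $L_1$ error than the constant guess of $1/2$ bit.**

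## I. Introduction

Massey's directed information [1] measures the influence of one random process on another. For jointly stationary finite-alphabet processes, its rate is

$$\mathrm I(\mathbf X\to\mathbf Y)=H(Y_0|Y_{-\infty}^{-1})-H(Y_0|X_{-\infty}^{0},Y_{-\infty}^{-1}).\tag{1}$$

Zhao, Permuter, Kim and Weissman [2] proved that universal sequential probability assignments yield an estimate of (1) that converges in $L_1$ for every stationary ergodic pair. Jiao et al. [3] added almost surely convergent estimators and rates for Markov sources, and proposed the method as a general framework for estimating information measures. Related estimators were given for erasure entropy by Yu and Verdú [4], and for the directed information of Markov chains by Kontoyiannis and Skoularidou [5].

Applications use many relatives of (1), which differ in the coordinates that are conditioned on. Schreiber's transfer entropy [6] uses $k$ past values of the target and $l$ values of the source. Lizier, Prokopenko and Zomaya [7] advocate the limit $k\to\infty$, with $l=1$ as the default. Filtering leads to $H(Y_0|X_{-\infty}^0)$, and irregular sampling leads to conditioning sets with gaps. The cited results treat a few measures at a time and do not say which of these quantities can be estimated universally.

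We answer this question for every finite linear combination of conditional entropies $H(Z_A|Z_S)$ with $A$ finite, over finite alphabets. Call an infinite set of coordinates *recurrent* if it contains infinitely many time translates of each of its finite subsets, and *transient* otherwise. Expand each term formally as $H(Z_{S\cup A})-H(Z_S)$, and identify sets that are translates of one another. We prove that **the combination can be universally estimated if and only if every transient set cancels** (Theorems 1 and 2).

The positive half gives almost sure convergence for all stationary ergodic sources. The negative half rules out convergence in probability already for stationary codings of i.i.d. processes, a class on which the entire law can be learned in the $\bar d$ distance [8]. Measures with an infinite target, such as the mutual information between past and future, are outside our scope.

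One consequence is that the success of [2] depends on both histories in (1) being infinite. Transfer entropy can be universally estimated if $k$ and $l$ are both finite or both infinite. In the remaining cases it cannot, and for binary processes the data do not improve the worst-case asymptotic error at all (Theorem 3).

Our positive result extends Ornstein's theorem [9] that the conditional law of the next symbol can be learned from the infinite past; see [10] for side information. We take the averaging of shifted predictions of a universal code from Morvai, Yakowitz and Algoet [11]. We run the code along a set of times with prescribed differences, a device that Chandgotia and Weiss [12] use with the entropy chain rule. Our negative result uses diagonalization over time scales, as in [8], [13]–[15]. The closest classification theorem that we know is that of Ornstein and Weiss [13], extended in [14]: a universally estimable isomorphism invariant is a function of the entropy rate. It does not decide our question, because most of the measures considered here are not isomorphism invariants.

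*Notation:* The process $\mathbf Z=(Z_{i,t})$ is indexed by *sites* $(i,t)\in\{1,\dots,m\}\times\mathbb Z$. Each component $i$ has a finite alphabet with at least two letters, and $\mathcal Z$ is the product of these alphabets. The sample $Z^n$ consists of all components at times $1,\dots,n$. For a set $V$ of sites, $Z_V=(Z_v)_{v\in V}$ and $V+s=\{(i,t+s):(i,t)\in V\}$. We write $V\cap[a,b)$ for the sites of $V$ with times in $[a,b)$, and likewise for other intervals. The shift is $T$, logarithms are to base 2, and $H_2$ is the binary entropy function. A *sign* is a random variable with values $\pm1$.

## II. Preliminaries

We define the measures to be estimated, state the criterion, and recall a coding inequality.

### A. Information measures and estimators

**Definition 1** *An information measure is a function of the stationary law $P$ of $\mathbf Z$ of the form*

$$\Phi(P)=\sum_{j=1}^{J}c_j\,H(Z_{A_j}|Z_{S_j}),\tag{2}$$

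*where $c_j\in\mathbb R$, the set $A_j$ is finite and nonempty, and $S_j$ is any set of sites disjoint from $A_j$. The support of the $j$th term is $U_j=S_j\cup A_j$.*

This includes every conditional mutual information $I(Z_A;Z_C|Z_S)$ with $A$ finite. By martingale convergence,

$$H(Z_A|Z_S)=\inf\{H(Z_A|Z_F):F\subset S\text{ finite}\}.\tag{3}$$

Hence $H(Z_A|Z_S)$ is upper semicontinuous in $P$ for the weak topology, that is, for convergence of finite-dimensional marginals.

An *estimator* is a sequence of functions $\widehat\Phi_n:\mathcal Z^n\to\mathbb R$. Its asymptotic error at $P$ is

$$\operatorname{err}(P)=\limsup_{n\to\infty}\mathsf E_P\big|\widehat\Phi_n(Z^n)-\Phi(P)\big|.$$

We call $\Phi$ *universally estimable* if some estimator converges to $\Phi(P)$ in probability for every stationary ergodic $P$. Since $\Phi$ is bounded, an estimator can be truncated so that $\operatorname{err}(P)=0$ wherever it is consistent in probability.

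A *B-process* is a stationary coding, meaning a measurable shift-commuting function, of an i.i.d. process. The i.i.d. variables may be real-valued. Every B-process is mixing and therefore ergodic.

### B. Recurrent and transient sets

**Definition 2** *An infinite set $V$ of sites is recurrent if, for every finite $G\subset V$, there are infinitely many $t\in\mathbb Z$ with $G+t\subset V$. An infinite set that is not recurrent is transient. Finite sets are neither.*

Write $V\preceq W$ if every finite subset of $V$ has a translate contained in $W$. This preorder is known as finite embeddability [16]. Write $V\approx W$ if $V\preceq W$ and $W\preceq V$.

**Lemma 1**

1. *If $V$ is recurrent and $F$ is finite, then every finite subset of $V$ has infinitely many translates in $V\setminus F$. In particular, $V\setminus F$ is recurrent.*
2. *If $V\ne\emptyset$ and $V+\tau\subset V$ for some $\tau\neq0$, then $V$ is recurrent.*
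3. *If $V$ is transient, then $V\approx W$ if and only if $W$ is a translate of $V$.*

*Proof:* Part 1 holds because only finitely many translates of a finite set meet $F$. For part 2, use the positive multiples of $\tau$.

For part 3, suppose $V\approx W$, and take a finite $G\subset V$ with exactly $N<\infty$ translates in $V$. Any finite union of translates of $G$ in $W$ can be translated into $V$, so $W$ contains at most $N$ translates of $G$. Choose finite sets $G\subset G_1\subset G_2\subset\cdots$ with union $V$, and integers $t_n$ with $G_n+t_n\subset W$. The $t_n$ take finitely many values, so $V+t\subset W$ for some $t$.

Thus $W$ is also transient, and by symmetry $W+t'\subset V$ for some $t'$. Then $V+t+t'\subset V$, and part 2 forces $t'=-t$. Hence $W=V+t$. The converse is immediate. ∎

**Definition 3** *The weight of a set $V$ in (2) is*

$$\omega(V)=\sum_{j=1}^Jc_j\left(\mathbf 1_{\{U_j\approx V\}}-\mathbf 1_{\{S_j\approx V\}}\right).$$

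*The measure $\Phi$ is balanced if $\omega(V)=0$ for every transient $V$.*

By Lemma 1, checking balance only requires counting translates. Theorems 1 and 2 will show that balance does not depend on the representation (2).

### C. Sequential probability assignment with side information

Let $(s_1,a_1),\dots,(s_r,a_r)$ be a sequence in a finite set $\mathcal S\times\mathcal A$. Laplace's assignment, run separately for each context $s$, is

$$q_j(a|s)=\frac{1+\#\{i<j:(s_i,a_i)=(s,a)\}}{|\mathcal A|+\#\{i<j:s_i=s\}}.$$

For every sequence and every conditional pmf $p$,

$$\sum_{j=1}^r\log\frac1{q_j(a_j|s_j)}\le\sum_{j=1}^r\log\frac1{p(a_j|s_j)}+|\mathcal S||\mathcal A|\log(r+1).\tag{4}$$

To see this, fix a context. The assignment gives equal mass to each of the at most $(r+1)^{|\mathcal A|}$ types of the letters in that context, and it is uniform on each type class. An i.i.d. law is also uniform on a type class and gives it mass at most one.

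## III. Estimation of Balanced Measures

The estimator of [2] runs a probability assignment forward in time. For a general $S$, the resulting predictions would depend on sites outside $S$. Recurrence lets us run the assignment along a different sequence of times, for which all earlier data lie in the appropriate translate of $S$.

**Lemma 2** *Let $A$ be finite and disjoint from $S$, and let $S\cup A$ be recurrent. Fix a finite $F\subset S$ and $\epsilon>0$. There is a strictly positive pmf $Q$ on the alphabet of $Z_A$, given by a fixed function of finitely many coordinates of $Z_S$, such that for every stationary law*

$$\mathsf E\log\frac1{Q(Z_A)}\le H(Z_A|Z_F)+\epsilon.$$

*Proof:* Put $G=F\cup A$. We first find integers $u_1,u_2,\dots$ with

$$G+u_i-u_j\subset S\qquad\text{for all }i<j.\tag{5}$$

Start with $u_1=0$. Given $u_1,\dots,u_j$, the set $G'=\bigcup_{i\le j}(G+u_i-u_j)$ is a finite subset of $S\cup A$. By Lemma 1, $G'+t\subset S$ for some $t$. Take $u_{j+1}=u_j-t$.

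Apply Laplace's assignment to $(s_j,a_j)=(Z_{F+u_j},Z_{A+u_j})$ for $j\le r$. The pmf $q_j(\cdot|s_j)$ is a function of the sites $F+u_j$ and $G+u_i$, $i<j$. Let $Q^{(j)}$ be the same function with all these sites translated by $-u_j$. By (5), it uses only sites of $S$.

Set $Q=\frac1r\sum_{j=1}^rQ^{(j)}$, and let $M$ be the size of the alphabet of $Z_G$. Then

$$\begin{aligned}
\mathsf E\log\frac1{Q(Z_A)}
&\overset{(a)}\le\frac1r\sum_{j=1}^r\mathsf E\log\frac1{Q^{(j)}(Z_A)}\\
&\overset{(b)}=\frac1r\,\mathsf E\sum_{j=1}^r\log\frac1{q_j(a_j|s_j)}\\
&\overset{(c)}\le H(Z_A|Z_F)+\frac{M\log(r+1)}r,
\end{aligned}$$

where

- (a) is Jensen's inequality,
- (b) follows from stationarity,
- (c) is (4), with $p$ the conditional law of $Z_A$ given $Z_F$.

It remains to take $r$ large. This choice does not depend on the law. ∎

**Lemma 3** *For $A$ and $S$ as in Lemma 2, there are pmfs $Q_k$, each a fixed function of finitely many coordinates of $Z_S$, such that for every stationary law*

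$$\lim_{k\to\infty}Q_k=P_{Z_A|Z_S}\quad\text{w.p. 1}.$$

*Proof:* Let $F_1=\emptyset$. Given $F_k$, obtain $Q_k$ from Lemma 2 with $F=F_k$ and $\epsilon=2^{-k}$. Let $F_{k+1}$ be the union of $F_k$, the set $S\cap[-k,k]$, and the sites used by $Q_k$.

Write $P_k=P_{Z_A|Z_{F_k}}$ and $h_k=H(Z_A|Z_{F_k})$. Since $Q_k$ is a function of $Z_{F_{k+1}}$,

$$\mathsf ED(P_{k+1}\|Q_k)=\mathsf E\log\frac1{Q_k(Z_A)}-h_{k+1}\le h_k-h_{k+1}+2^{-k}.$$

The right side has sum at most $H(Z_A)+1$. Hence $D(P_{k+1}\|Q_k)\to0$ w.p. 1, and Pinsker's inequality gives $\|P_{k+1}-Q_k\|_1\to0$. Finally, $P_{k+1}\to P_{Z_A|Z_S}$ w.p. 1 by martingale convergence. ∎

Choose strictly increasing integers $L_k$ such that $Q_k$ uses only times in $[-L_k,L_k]$. For large $n$, let $k=k(n)$ be the largest index with $L_k\le\sqrt n$. With $f$ denoting the entropy of a pmf, define

$$\widehat H_n=\frac1{n-2L_k}\sum_{t=L_k+1}^{n-L_k}f\big(Q_k(T^t\mathbf Z)\big).\tag{6}$$

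This is a function of $Z^n$. Like the estimator of [2], it averages the entropies of predicted distributions.

**Corollary 1** *If $S\cup A$ is recurrent, then $\widehat H_n\to H(Z_A|Z_S)$ w.p. 1 and in $L_1$ for every stationary ergodic law.*

*Proof:* We use Breiman's argument [17]. Put $g=f(P_{Z_A|Z_S})$ and $g_N=\sup_{k\ge N}|f(Q_k)-g|$. Then $\mathsf Eg=H(Z_A|Z_S)$, and $\mathsf Eg_N\to0$ by Lemma 3 and bounded convergence. Since $k(n)\to\infty$ and $L_{k(n)}=o(n)$, the ergodic theorem for $g$ and $g_N$ gives

$$\limsup_{n\to\infty}|\widehat H_n-\mathsf Eg|\le\mathsf Eg_N\quad\text{w.p. 1}.$$

Let $N\to\infty$. Convergence in $L_1$ follows from boundedness. ∎

A balanced measure may contain terms with transient support. The next lemma removes them. Let $\mathcal L$ be the linear span, as functions of the stationary law, of the conditional entropies with finite target and finite or recurrent support.

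**Lemma 4** *Every balanced information measure belongs to $\mathcal L$.*

*Proof:* Call $V$ and $W$ *commensurable* if their symmetric difference is finite. In that case put

$$\Delta(V,W)=H(Z_{V\setminus W}|Z_{V\cap W})-H(Z_{W\setminus V}|Z_{V\cap W}).\tag{7}$$

By the chain rule and (3),

$$\Delta(V,W)=\lim_{\min(a,b)\to\infty}\big[H(Z_{V\cap[-a,b)})-H(Z_{W\cap[-a,b)})\big].\tag{8}$$

Consequently $\Delta(V,W)+\Delta(W,W')=\Delta(V,W')$. Also $\Delta(V+t,W+t)=\Delta(V,W)$ and $H(Z_{A_j}|Z_{S_j})=\Delta(U_j,S_j)$. If $V$ and $W$ are both recurrent, then $\Delta(V,W)\in\mathcal L$ by (7).

We claim that

$$\Delta(V+\tau,V)\in\mathcal L\quad\text{whenever $V+\tau$ and $V$ are commensurable}.\tag{9}$$

By antisymmetry and translation invariance, we may assume $\tau>0$. The set $V$ then agrees with a $\tau$-periodic set $V^-$ at all sufficiently negative times, and with a $\tau$-periodic set $V^+$ at all sufficiently positive times.

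Put $e(a,b)=H(Z_{V\cap[-a\tau,b\tau)})$. By stationarity and (8),

$$e(a+1,b-1)-e(a,b)\to\Delta(V+\tau,V)\quad\text{as }\min(a,b)\to\infty.$$

These differences are bounded in absolute value by $\tau\log|\mathcal Z|$. Averaging over $a=0,\dots,n-1$ with $b=n-a$ gives

$$\Delta(V+\tau,V)=\lim_{n\to\infty}\frac{e(n,0)-e(0,n)}n=h(V^-)-h(V^+),\tag{10}$$

where, for a $\tau$-periodic set $W$,

$$h(W)=\lim_{n\to\infty}\tfrac1nH(Z_{W\cap[0,n\tau)})=H(Z_{W\cap[0,\tau)}|Z_{W\cap(-\infty,0)}).$$

The support $W\cap(-\infty,\tau)$ is empty, or else recurrent by part 2 of Lemma 1. This proves (9).

Call two infinite sets *related* if a translate of one is commensurable with the other. This is an equivalence relation. In each class choose a base set $V_0$, taking it recurrent if the class contains a recurrent set. For $V$ in the class, choose $t$ with $V+t$ commensurable with $V_0$, and define

$$\varphi(V)=\Delta(V+t,V_0)\pmod{\mathcal L}.$$

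By (9), $\varphi(V)$ does not depend on $t$, so it is unchanged when $V$ is translated. If $V$ is recurrent, then so is $V_0$, and $\varphi(V)=0$.

A term of (2) with finite support lies in $\mathcal L$. Every other term is congruent to $c_j(\varphi(U_j)-\varphi(S_j))$. Therefore

$$\Phi\equiv\sum_V\omega(V)\varphi(V)\pmod{\mathcal L},$$

where the sum has one representative from each translation class of transient sets. For balanced $\Phi$ it vanishes. ∎

**Theorem 1** *If $\Phi$ is balanced, there is an estimator such that, for every stationary ergodic $P$,*

$$\lim_{n\to\infty}\widehat\Phi_n(Z^n)=\Phi(P)\quad\text{w.p. 1 and in }L_1.$$

*Proof:* By Lemma 4, we may assume that every support is finite or recurrent. Estimate a term with finite support by the conditional entropy of its empirical distribution, which converges by the ergodic theorem. Estimate each remaining term by (6) and apply Corollary 1. ∎

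## IV. Impossibility for Unbalanced Measures

On a finite sample, a source that switches very slowly between two laws looks like their mixture. An accurate estimator then returns, on average, the mean of the two values of $\Phi$, and this may differ from the value at the mixture. For stationary laws $P^+$ and $P^-$, denote the discrepancy by

$$\Gamma(P^+,P^-)=\Phi\Big(\frac{P^++P^-}2\Big)-\frac{\Phi(P^+)+\Phi(P^-)}2.$$

A discrepancy at one time scale is harmless, and it occurs even for finite supports. We will build a single source in which a discrepancy of fixed size appears at infinitely many scales.

**Lemma 5** *Let $\theta$ be a fair sign, and let $\mathbf Z$ have law $P^\theta$ given $\theta$. Then*

$$\Gamma(P^+,P^-)=\sum_W\omega(W)\,I(\theta;Z_W),$$

*where the sum has one representative from each $\approx$-class of nonzero weight.*

*Proof:* A term $H(Z_A|Z_S)$ contributes

$$H(Z_A|Z_S)-H(Z_A|Z_S,\theta)=I(\theta;Z_{S\cup A})-I(\theta;Z_S).$$

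The quantity $I(\theta;Z_W)$ is the supremum of $I(\theta;Z_F)$ over finite $F\subset W$, and translating $F$ does not change $I(\theta;Z_F)$. It therefore depends only on the $\approx$-class of $W$. Collecting terms gives the formula. ∎

We now describe the sources. The parameters are two sequences of positive numbers with

$$\epsilon_1\le\tfrac12,\qquad\epsilon_{r+1}\le\epsilon_r/3,\qquad p_{r+1}\le p_r\le\tfrac12.\tag{11}$$

Let $R_1,R_2,\dots$ be independent stationary Markov chains of fair signs, where $R_r$ changes sign with probability $p_r$ at each step. At *level* $j=\infty$ we use all of them. At a finite level $j\ge1$ we keep $R_1,\dots,R_j$ and replace $R_{j+1}$ by a constant sequence equal to an independent fair sign $\theta$.

Write $\mathbf R$ for the collection of sequences in use, and put

$$D_r(t)=R_r(t)R_{r+1}(t),\qquad\beta_t=\sum_{r=1}^{j}\epsilon_rD_r(t).$$

Given $\mathbf R$, let $\mathbf K=(K_t)$ be independent signs with means $\beta_t$. Negating every sequence in $\mathbf R$ preserves its law and leaves $\beta_t$ unchanged. Hence:

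> **(S)** At every level, $R_1(0)$ is a fair sign independent of $\mathbf K$. At every finite level, so is $\theta$.

At a finite level, however, $\theta R_1(0)=\prod_{r\le j}D_r(0)$. We will arrange that this product can be read from the data.

A *readout* is a stationary coding $\mathbf Z=\psi(\mathbf K,R_1,\boldsymbol\Xi)$, where $\boldsymbol\Xi$ is an independent i.i.d. process. We require that, for almost every value of $\boldsymbol\Xi$, each coordinate of $\mathbf Z$ depends on only finitely many coordinates of $(\mathbf K,R_1)$. By dominated convergence, the conditional probability of a cylinder event for $\mathbf Z$ is then a continuous function of $(\mathbf K,R_1)$. So the law of $\mathbf Z$ depends weakly continuously on the law of $(\mathbf K,R_1)$.

Given a readout, let $P_j$ be the law of $\mathbf Z$ at level $j$. For finite $j$, let $P_j^\pm$ be its conditional laws given $\theta=\pm1$. The laws $P_j^\pm$ and $P_\infty$ are B-processes. Indeed, $R_r$ can be generated by drawing a fresh fair sign with probability $2p_r$ at each time, and $K_t$ by comparing $\beta_t$ with an independent uniform variable.

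**Lemma 6** *Fix an information measure, an estimator, a readout, and $\kappa,\eta\in(0,1)$. Suppose that there are a $\pm1$-valued component $(O_t)$ of $\mathbf Z$, an infinite set $\mathcal T\subset\mathbb Z$, and a constant $\gamma>0$ with the following property. For all parameters and levels, the variables $O_t$, $t\in\mathcal T$, are conditionally independent given $\mathbf R$, with means $\gamma\beta_t$.*

*Then the parameters can be chosen so that $|\beta_t|\le\kappa$ and:*

1. *At every finite level, some function of $(O_t)_{t\in\mathcal T}$ equals $\theta R_1(0)$ with probability at least $1-\eta$, given either value of $\theta$.*
2. $\displaystyle\limsup_{j\to\infty}|\Gamma(P_j^+,P_j^-)|\le\operatorname{err}(P_\infty)+\sup_{j,\pm}\operatorname{err}(P_j^\pm).$

*Proof:* Take $\epsilon_1=\kappa/2$, and choose $p_1,\epsilon_2,p_2,\dots$ in this order, subject to (11). Each of the two steps below only requires a parameter to be sufficiently small in terms of earlier ones. The requirements can therefore be met together.

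*Step 1: Decoding.* Suppose $\epsilon_1,\dots,\epsilon_r$ and $p_1,\dots,p_{r-1}$ are fixed. Take $N$ distinct times in $\mathcal T$, and denote an average over them by a bar. At any finite level $j\ge r$,

$$\frac{\bar O}\gamma=\epsilon_r\bar D_r+\sum_{r<q\le j}\epsilon_q\bar D_q+E,\qquad E=\Big(\frac{\bar O}\gamma-\bar\beta\Big)+\sum_{q<r}\epsilon_q\bar D_q.\tag{12}$$

The following estimates hold given either value of $\theta$. By (11), the sum over $q>r$ has absolute value at most $\epsilon_r/2$. For $q<r$,

$$0\le\mathsf E[D_q(s)D_q(t)]\le(1-2p_q)^{|s-t|},$$

so $\mathsf E\bar D_q^2\le1/(Np_q)$. Conditional independence gives $\mathsf E(\bar O-\gamma\bar\beta)^2\le1/N$. Thus

$$\|E\|_{L_2}\le\frac1{\sqrt N}\Big(\frac1\gamma+\sum_{q<r}\frac{\epsilon_q}{\sqrt{p_q}}\Big).$$

This bound involves only parameters that are already fixed. By Chebyshev's inequality, choose $N$ so that $|E|<\epsilon_r/2$ except with probability $\eta2^{-r-1}$.

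Let $[-L,L]$ contain the $N$ times, and require $4Lp_r\le\eta2^{-r-1}$. Then $R_r$ and $R_{r+1}$ are both constant on $[-L,L]$ except with probability $\eta2^{-r-1}$. Outside the two exceptional events, (12) shows that $\bar O$ has the sign $D_r(0)$. Multiplying these guesses over $r\le j$ proves part 1.

*Step 2: Diagonalization.* Once $\epsilon_j$ and $p_j$ are fixed, so are $P_j^\pm$. Choose $n_j\ge j$ such that, for both signs,

$$\mathsf E_{P_j^\pm}\big|\widehat\Phi_{n_j}-\Phi(P_j^\pm)\big|\le\operatorname{err}(P_j^\pm)+1/j.\tag{13}$$

Let $\mathcal N_j$ be the set of stationary laws $P$ satisfying

$$\big|\mathsf E_P\widehat\Phi_{n_j}-\mathsf E_{P_j}\widehat\Phi_{n_j}\big|<1/j\tag{14}$$

and, for every term of $\Phi$,

$$H_P(Z_A|Z_S)<H_{P_j}(Z_A|Z_S)+1/j.\tag{15}$$

By upper semicontinuity, $\mathcal N_j$ is a weak neighborhood of $P_j$. Continuity of the readout gives $\ell_j\ge j$ and $0<\delta_j\le1/j$ with the following property. If a stationary law of $(\mathbf K,R_1)$ is within total variation $\delta_j$ of the level-$j$ law on times $1,\dots,\ell_j$, then the resulting law of $\mathbf Z$ lies in $\mathcal N_j$.

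Couple levels $j$ and $\infty$ by using the same $R_1,\dots,R_j$ and the same uniform variables, and by taking $\theta$ to be the level-$\infty$ value of $R_{j+1}(1)$. As long as $R_{j+1}$ stays constant, the two values of $\beta_t$ differ by at most $\frac32\epsilon_{j+1}$. The two versions of $(\mathbf K,R_1)$ therefore disagree on $1,\dots,\ell_j$ with probability at most $\ell_j(p_{j+1}+\epsilon_{j+1})$. Require this to be at most $\delta_j$.

It follows that $P_\infty\in\mathcal N_j$ for every $j$, and that $P_j\to P_\infty$ weakly. For each term of $\Phi$, upper semicontinuity and (15) give

$$\limsup_{j\to\infty}H_{P_j}(Z_A|Z_S)\le H_{P_\infty}(Z_A|Z_S)\le\liminf_{j\to\infty}H_{P_j}(Z_A|Z_S).$$

Hence $\Phi(P_j)\to\Phi(P_\infty)$. By (13), (14) and $P_j=(P_j^++P_j^-)/2$,

$$|\Gamma(P_j^+,P_j^-)|\le|\Phi(P_j)-\Phi(P_\infty)|+\mathsf E_{P_\infty}\big|\widehat\Phi_{n_j}-\Phi(P_\infty)\big|+\max_\pm\operatorname{err}(P_j^\pm)+\frac2j.$$

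Letting $j\to\infty$ proves part 2. ∎

**Theorem 2** *If $\Phi$ is not balanced, there is $\delta>0$ such that every estimator has $\operatorname{err}(P)\ge\delta$ for some B-process $P$. In particular, no estimator converges to $\Phi(P)$ in probability for all B-processes.*

*Proof:* There are finitely many $\approx$-classes of nonzero weight, and at least one consists of infinite sets. Among the infinite ones choose a class that is maximal for $\preceq$, and let $V$ represent it.

If $W$ represents any other class of nonzero weight, then $V\not\preceq W$. This follows from maximality when $W$ is infinite, and from cardinality when $W$ is finite. Taking a union of finitely many witnesses, we obtain a finite $G\subset V$ that has no translate in any such $W$. Enlarge $G$ within $V$ so that $|G|\ge2$, and let its times lie in $[-d,d]$.

*The readout.* Identify two letters of each alphabet with $\pm1$. Toss independent fair coins $M_t\in\{0,1\}$. Call $t$ *active* if $M_t=1$ and $M_s=0$ whenever $0<|s-t|\le2d$. A time is active with probability $\alpha=2^{-4d-1}$, and the blocks $G+t$ at active times are disjoint.

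At a site $(i,t)$ outside all active blocks, put $Z_{i,t}=K_t$. On an active block $G+t$, put a uniformly random vector of signs with product $R_1(t)$. This is a readout in which $\Xi_t$ consists of $M_t$ and $|G|-1$ fair signs.

Any proper subset of an active block carries independent fair signs, whatever the value of $R_1(t)$. Therefore:

> **(P)** If a set $W$ contains no entire active block, the conditional law of $Z_W$ given $(\mathbf M,\mathbf K,\mathbf R)$ depends only on $(\mathbf M,\mathbf K)$.

Choose a component $i_0$ in which $V$ has infinitely many sites, and put $O_t=Z_{i_0,t}$. Let $\mathcal T$ be an infinite set of times $t$ with $(i_0,t)\in V$, any two of which are more than $6d$ apart. Given $\mathbf R$, the variable $O_t$ depends only on $K_t$ and on $\boldsymbol\Xi$ in $[t-3d,t+3d]$. So the $O_t$, $t\in\mathcal T$, are conditionally independent. Their means are $\gamma\beta_t$, where $\gamma>0$ is the probability that $(i_0,t)$ lies in no active block.

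Apply Lemma 6 with $\kappa=1/2$ and $\eta=\alpha/4$, and consider any finite level $j$.

*The other classes carry no information on $\theta$.* If $W$ contains no translate of $G$, then (P) and (S) give $I(\theta;Z_W)=0$.

*The set $V$ carries a fixed amount.* Let $\chi=\prod_{v\in G}Z_v$. If time 0 is active, then $\chi=R_1(0)$. Otherwise $G$ contains no entire active block, and (P) and (S) show that $\chi=R_1(0)$ with conditional probability $1/2$. Thus $\chi\ne R_1(0)$ with probability $(1-\alpha)/2$.

Multiply $\chi$ by the guess of $\theta R_1(0)$ from Lemma 6. The result is a function of $Z_V$ that differs from $\theta$ with probability at most $1/2-\alpha/4$. By Fano's inequality,

$$I(\theta;Z_V)\ge1-H_2\big(\tfrac12-\tfrac\alpha4\big)=:\delta_0>0.$$

Lemma 5 now gives $|\Gamma(P_j^+,P_j^-)|\ge|\omega(V)|\delta_0$ for every $j$. By part 2 of Lemma 6, one of the B-processes $P_\infty$, $P_j^\pm$ has error at least $\delta=|\omega(V)|\delta_0/3$. This number depends only on $\Phi$. The assertion about convergence in probability follows by truncating the estimator. ∎

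Theorems 1 and 2 together say that an information measure is universally estimable exactly when it is balanced. For the two most common forms, the criterion reads as follows.

**Corollary 2** *Let $A,C,S$ be disjoint sets of sites, with $A$ finite and $A,C$ nonempty.*

1. *$H(Z_A|Z_S)$ is universally estimable if and only if $S\cup A$ is not transient.*
2. *$I(Z_A;Z_C|Z_S)$ is universally estimable if and only if neither $S\cup A$ nor $S\cup A\cup C$ is transient.*

*Proof:* By Lemma 1, no proper subset of a transient set is a translate of it. So if $S\cup A$ is transient, it has weight 1 in $H(Z_A|Z_S)$. If it is not transient, neither is $S$, and the measure is balanced.

For part 2, write the measure as $H(Z_A|Z_S)-H(Z_A|Z_{S\cup C})$. If $S\cup A\cup C$ is transient, it has weight $-1$. Otherwise the second term is universally estimable, and part 1 decides the first term. ∎

## V. Algorithm and Examples

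The estimator (6) covers all recurrent supports, but its windows grow too quickly for practical use. Many supports in applications satisfy $U+\tau\subset U$ for some $\tau\neq0$. For these, the ordinary plug-in estimator with a logarithmic window is consistent in $L_1$.

---

**Algorithm 1** Plug-in estimation of $H(Z_A|Z_S)$

Fix $n$ and $k$, with the times of $A$ in $[-k,k]$ and $2k<n$.
$G\leftarrow(S\cup A)\cap[-k,k]$, $\ F\leftarrow G\setminus A$. Set all counts $N(s,a)$ to 0.
**for** $t\leftarrow k+1,\ n-k$ **do**
  Increase $N(z_{F+t},z_{A+t})$ by 1.
**end for**
$\displaystyle\widetilde H_{n,k}\leftarrow\frac1{n-2k}\sum_{s,a}N(s,a)\log\frac{\sum_{a'}N(s,a')}{N(s,a)}$

---

**Proposition 1** *Let $U=S\cup A$ satisfy $U+\tau\subset U$ for some $\tau\ne0$. For every stationary law,*

$$\mathsf E\widetilde H_{n,k}\ge H(Z_A|Z_S)-\frac{(2k+1)|\tau|\,|\mathcal Z|^{2k+1}\log(n+1)}{n-2k}.\tag{16}$$

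*If $k_n\to\infty$ and $|\mathcal Z|^{2k_n+1}\le n^{1-\epsilon}$ for some $\epsilon>0$ and all large $n$, then $\widetilde H_{n,k_n}\to H(Z_A|Z_S)$ in $L_1$ for every stationary ergodic law.*

*Proof:* Split the times $k+1,\dots,n-k$ into residue classes modulo $(2k+1)|\tau|$. List each class so that $u_{i+1}=u_i-(2k+1)\tau$. For $i<j$, the set $G+u_i-u_j$ lies in $U$ and has no times in $[-k,k]$, so (5) holds.

As in Lemma 2, each prediction of Laplace's assignment along a class is a shift of a function of $Z_S$. Its expected log loss is therefore at least $H(Z_A|Z_S)$. Apply (4) to each class, with $p$ the empirical conditional pmf of Algorithm 1. Summing over the classes and taking expectations gives (16).

An empirical conditional entropy can only increase when the conditioning is reduced to a fixed finite subset of $S$. The ergodic theorem and (3) therefore give $\limsup_n\widetilde H_{n,k_n}\le H(Z_A|Z_S)$ w.p. 1. So the positive part of the error tends to zero in $L_1$. By (16), so does the negative part. ∎

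### A. Transfer entropy

For $0\le k\le\infty$ and $1\le l\le\infty$, put

$$\mathrm{TE}_{k,l}=I\big(Y_0;X_{-l+1}^0\,\big|\,Y_{-k}^{-1}\big).$$

We use Massey's timing, so that $\mathrm{TE}_{\infty,\infty}=\mathrm I(\mathbf X\to\mathbf Y)$. Delaying $\mathbf X$ by one step gives the convention of [6], [7].

If $k$ and $l$ are both finite or both infinite, Corollary 2 shows that $\mathrm{TE}_{k,l}$ is universally estimable. Otherwise the largest support is infinite but contains a finite, nonzero number of sites of one component, so it is transient. In the binary case we can compute the error that must remain.

**Theorem 3** *Let $\mathbf X$ and $\mathbf Y$ be binary, and let exactly one of $k,l$ be infinite. Then*

$$\inf_{(\widehat\Phi_n)}\ \sup_P\ \limsup_{n\to\infty}\mathsf E_P\big|\widehat\Phi_n-\mathrm{TE}_{k,l}(P)\big|=\frac12,$$

*whether $P$ ranges over all stationary ergodic laws or only over B-processes.*

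*Proof:* Since $0\le\mathrm{TE}_{k,l}\le1$, the constant $1/2$ gives the upper bound.

For the lower bound, fix $\kappa,\eta\in(0,1/4)$ and put $\lambda=1-H_2((1+\kappa)/2)$. In both readouts below, one component equals $\mathbf K$. We apply Lemma 6 with $O_t=K_t$, $\gamma=1$, and $\mathcal T$ the negative integers. Given $\mathbf R$, the $K_t$ are independent, each with entropy at least $1-\lambda$. When $\theta$ is fixed, $R_1(0)$ can be guessed from $K_{-\infty}^{-1}$ with error probability at most $\eta$.

*Case $k=\infty$, $l<\infty$.* Set

$$Y_t=K_t,\qquad X_{t-l+1}=R_1(t)K_t.$$

Thus $\mathbf Y$ is a delayed copy of $\mathbf X$ with a slowly changing polarity. Under $P_j^\pm$, we have $H(Y_0|Y_{-\infty}^{-1})\ge1-\lambda$. Also, $Y_0=R_1(0)X_{-l+1}$ can be guessed from $(Y_{-\infty}^{-1},X_{-l+1})$ with error probability at most $\eta$. Hence

$$\mathrm{TE}_{\infty,l}(P_j^\pm)\ge1-\lambda-H_2(\eta).$$

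Under the mixture $P_j$, property (S) shows that $X_{-l+1}$ is fair and independent of $\mathbf Y$. For $1\le s\le l-1$, the variable $X_{s-l+1}$ has entropy at least $1-\lambda$ given $(\mathbf R,K_{-\infty}^{s-1})$. This pair determines $Y_{-\infty}^0$ and all earlier values of $\mathbf X$. By the chain rule,

$$\mathrm{TE}_{\infty,l}(P_j)\le l-H(X_{-l+1}^0|Y_{-\infty}^0)\le(l-1)\lambda.$$

*Case $k<\infty$, $l=\infty$.* Set $X_t=K_t$. If $k=0$, set $Y_t=R_1(t)K_t$. If $k\ge1$, then independently at each time let $Y_t$ be a fresh fair sign with probability $\kappa$, and otherwise set

$$Y_t=R_1(t)K_tY_{t-k}.$$

Tracing each residue class modulo $k$ back to its last fresh sign shows that this is a readout. It also shows that $Y_{-k}^{-1}$ is uniform and independent of $(\mathbf R,\mathbf K)$ and of the noise at time 0.

Under $P_j$, property (S) makes $Y_0$ independent of $(\mathbf X,Y_{-k}^{-1})$, so $\mathrm{TE}_{k,\infty}(P_j)=0$. Under $P_j^\pm$, conditioning on $\mathbf R$ and on whether $Y_0$ is fresh gives $H(Y_0|Y_{-k}^{-1})\ge1-\lambda$. Moreover, $Y_0$ can be guessed from $(X_{-\infty}^0,Y_{-k}^{-1})$ with error probability at most $\eta+\kappa$. Hence

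$$\mathrm{TE}_{k,\infty}(P_j^\pm)\ge1-\lambda-H_2(\eta+\kappa).$$

In both cases, $|\Gamma(P_j^+,P_j^-)|$ has a lower bound that is independent of $j$ and tends to 1 as $\kappa,\eta\to0$. By part 2 of Lemma 6, the supremum of the error over B-processes is at least $1/2$. ∎

In particular, no rule for choosing the history length $k$, even from the data, gives a universally consistent estimate of $\mathrm{TE}_{\infty,1}$.

The proof says more about this measure. The laws $P_j^\pm$ are finite-state hidden Markov sources, and $\mathrm{TE}_{\infty,1}(P_\infty)=0$ by (S). Take any $\epsilon>0$ and any $[0,1]$-valued estimator that is consistent for all ergodic finite-state hidden Markov sources. Then there is a B-process with $\mathrm{TE}_{\infty,1}=0$ on which the mean estimate exceeds $1-\epsilon$ for infinitely many $n$.

### B. Delays, filtering and feedback

Corollary 2 and Lemma 1 decide the following cases. In each positive case, every support is mapped into itself by a nonzero translation, so Algorithm 1 applies. In each negative case, an infinite support has a finite, nonzero number of sites in one component.

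| Quantity | Meaning | Universally estimable |
|---|---|---|
| $I(Y_0;X_{-\infty}^{-d}\mid Y_{-\infty}^{-1})$ | directed information with delay $d$ [2], [3] | yes |
| $I(Y_0;X_{-d}\mid Y_{-\infty}^{-1},X_{-\infty}^{-d-1})$ | influence at lag $d$, given the earlier source values | yes |
| $I(Y_0;X_{-d}\mid Y_{-\infty}^{-1})$ | influence at lag $d$ alone | no |
| $H(Y_0\mid Y_{-\infty}^{-1},Y_1^\infty)$ | erasure entropy [4] | yes |
| $H(Y_0\mid X_{-\infty}^0)$, $\ H(Y_0\mid X_{-\infty}^\infty)$ | optimal log loss in filtering and smoothing | no |
| $I(Y_0;X_1^\infty\mid X_{-\infty}^0,Y_{-\infty}^{-1})$ | feedback, in the manner of Chamberlain [18] | yes |
| $I(Y_0;X_1^\infty\mid X_{-\infty}^0)$ | feedback, in the manner of Sims [19] | no |

Transient supports can also cancel. Neither $H(X_1|X_{-\infty}^0,Y_2^\infty)$ nor $H(Y_1|X_{-\infty}^0,Y_2^\infty)$ is universally estimable. They have the same conditioning set and their supports are translates, so their difference is balanced. By (10), it equals the difference of entropy rates $\mathrm H(\mathbf X)-\mathrm H(\mathbf Y)$.

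### C. One process observed at sparse lags

Consider $H(Y_0\,|\,Y_{-s},\,s\in\Lambda)$ for an infinite set $\Lambda$ of positive integers. It is universally estimable when $\Lambda$ is the set of even numbers. It is not when $\Lambda$ is the set of odd numbers or the set of squares, because the pair $\{-1,0\}$ then has only one translate in the support.

Density does not decide the matter. Let $\Lambda$ consist of the positive integers with no digit 2 in base 3. This set has density zero. Every finite subset of $\Lambda\cup\{0\}$ is carried into $\Lambda$ by adding any sufficiently large power of 3. The support is therefore recurrent, and (6) converges almost surely for every stationary ergodic source.
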